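\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbx}{\bar{\mathbf{x}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short proof for decentralized gradient descent]
{A short proof of the convergence rate of decentralized gradient descent
with diminishing stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decentralized gradient descent is a basic method for minimizing an average of
functions over a network. Choi and Kim proved that, with a suitable stepsize
$\alpha(t)=a/(t+w)^p$, $0<p\le1$, its error is $O(t^{-p})$ when the local
costs are smooth and only their average is strongly convex. We prove this rate
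for all $p$ by one induction, with no prior bound on the iterates, no separate
consensus estimate and no lemma of Chung type. We then obtain their explicit
estimates, with smaller constants and one misprint corrected, from a single
scalar inequality.
\end{abstract}

\maketitle

\section{Introduction}

In many problems of control, estimation and learning, $m$ agents hold private
costs $f_i:\R^n\to\R$ and must solve
\begin{equation*}
\min_{x\in\R^n}\ f(x):=\frac1m\sum_{i=1}^m f_i(x)
\end{equation*}
by exchanging messages with their neighbors. The decentralized gradient descent
(DGD) of Nedi\'c and Ozdaglar \cite{NO} does so through the iteration
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)),
\end{equation}
with mixing weights $w_{ij}\ge0$ and stepsizes $\alpha(t)>0$.

The analysis in \cite{NO} assumes convex local costs with bounded gradients.
Yuan, Ling and Yin \cite{YLY} replaced the gradient bound by smoothness for a
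constant stepsize. Choi and Kim \cite{CK} allowed nonconvex $f_i$ with a
strongly convex average, and proved the rate $O(t^{-p})$ for
$\alpha(t)=a/(t+w)^p$. Later, Choi \cite{C} studied which stepsizes keep the
iterates bounded. Larsson and Michelusi \cite{LM} gave a simple treatment by
contraction mappings, which covers varying stepsizes but is set up for strongly
convex objectives and symmetric weights. Ren, Michelusi and Larsson \cite{RML}
treat convex $f_i$ with a strongly convex average by diagonalizing a
$2\times2$ system of error inequalities. For \eqref{dgd}, their stepsize is
constant.

The only proof we know of the result of \cite{CK} is the original one. It
starts from one-step inequalities for the error $A(t)$ of the network average
and the consensus error $B(t)$. It then bounds the iterates, estimates $B(t)$,
inserts this estimate into the inequality for $A(t)$, and majorizes $A(t)$ by a
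sum of two auxiliary sequences. These are handled by two results on recursions
\cite[Proposition 5.1 and Lemma A.2]{CK}, whose proofs use integral
comparisons, an integration by parts and several cases, and fill an appendix.

Of these steps we keep only the one-step inequalities, which we reprove. The
rest is replaced by two observations.
\begin{enumerate}
\item For suitable $\theta$ and $C$, the pair of bounds $A(t)\le C\alpha(t)$
and $B(t)\le\theta C\alpha(t)$ passes from $t$ to $t+1$ once $t$ is large. This
alone proves the rate, and boundedness becomes a consequence.
\item In the sum $A(t)+\frac{L}{1-\beta}\alpha(t)B(t)$, where $L$ is the
smoothness constant and $\beta$ the mixing rate, the gain from mixing cancels
exactly the effect of $B$ on $A$. The explicit estimates follow by telescoping.
\end{enumerate}

Both devices have precedents. Checking a bound $C/t$ by induction is classical
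in stochastic approximation, see \cite{NJLS}, and is an alternative to Chung's
lemma \cite{Ch,JLMQ}. Pu and Nedi\'c \cite{PN} use a joint induction on several
errors for gradient tracking. Our induction is a shrinking version of the fixed
invariant rectangle in \cite[Theorem 4.1]{CK}. Pu, Olshevsky and Paschalidis
\cite{POP} weight the mean square consensus error by a multiple of the
stepsize, in a stochastic setting with strongly convex $f_i$. What we add is a
choice of rectangle and of weight for which these devices give the whole
theorem in a few lines.

Section \ref{sec2} contains the statements and Section \ref{sec3} the one-step
inequalities. The rate is proved in Section \ref{sec4} and the explicit
estimates in Section \ref{sec5}. Appendix \ref{app}, on which no proof depends,
shows that a misprint in \cite[Theorem 2.2]{CK} has to be corrected.

Throughout, points of $\R^n$ are rows, $\|\cdot\|$ is the Euclidean norm for
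vectors and the Frobenius norm for matrices, and $[z]$ is the integer part of
$z$. We write $\one\in\R^m$ for the column of ones and $J=\frac1m\one\one^T$.
Both $J$ and $I-J$ are orthogonal projections.

\section{Preliminaries and Main Results}\label{sec2}

The following hypotheses are those of \cite{CK} and are always in force.

\begin{ass}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{ass}

\begin{ass}
The average $f$ is $\mu$-strongly convex, where $\mu>0$.
\end{ass}

\begin{ass}
The matrix $W=(w_{ij})$ is nonnegative and doubly stochastic with positive
diagonal, and $w_{ij}>0$ along the edges of a connected undirected graph on
$\{1,\dots,m\}$.
\end{ass}

Thus $\mu\le L$, and $f$ has a unique minimizer $x_*$. Let $\beta$ be the
spectral norm of $W-J$. We recall two textbook facts.

\begin{lem}
We have $\beta<1$. Moreover, for $x\in\R^n$ and $0<\alpha\le\frac2{\mu+L}$,
\begin{equation}\label{gd}
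\|x-x_*-\alpha\nabla f(x)\|\le(1-\mu\alpha)\|x-x_*\|.
\end{equation}
\end{lem}

\begin{proof}
The stochastic matrix $W^TW$ is irreducible, since
$(W^TW)_{ij}\ge w_{ii}w_{ij}$. By the Perron--Frobenius theorem its largest
eigenvalue $1$ is simple, so all eigenvalues of $(W-J)^T(W-J)=W^TW-J$ lie in
$[0,1)$.

Put $u=x-x_*$ and $g=\nabla f(x)$. Smoothness and strong convexity give
$(\mu+L)\langle u,g\rangle\ge\mu L\|u\|^2+\|g\|^2$, see \cite[Lemma 3.11]{Bu},
and $\|g\|\ge\mu\|u\|$. Hence
\[
\|u-\alpha g\|^2\le\Big(1-\frac{2\mu L\alpha}{\mu+L}\Big)\|u\|^2
-\alpha\Big(\frac2{\mu+L}-\alpha\Big)\|g\|^2\le(1-\mu\alpha)^2\|u\|^2.\qedhere
\]
\end{proof}

\subsection{Main results}
Let $\bx(t)\in\R^{m\times n}$ have rows $x_i(t)$, and put $\bbx(t)=J\bx(t)$ and
$\bx_*=\one x_*$. The two errors
\[
A(t)=\|\bbx(t)-\bx_*\|,\qquad B(t)=\|\bx(t)-\bbx(t)\|
\]
satisfy $\|\bx(t)-\bx_*\|^2=A(t)^2+B(t)^2$. The stepsize is
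\[
\alpha(t)=\frac a{(t+w)^p},\qquad a>0,\quad w\ge1,\quad 0<p\le1 .
\]

\begin{thm}\label{rate}
If $p<1$, or if $p=1$ and $a>1/\mu$, then $\|\bx(t)-\bx_*\|=O(t^{-p})$.
\end{thm}

In particular, $A$ and $B$ are bounded in these cases. As in \cite{CK}, let $R$
be any common upper bound for the two sequences, and set
\[
D=\max_i\|\nabla f_i(x_*)\|,\qquad d=2LR+\sqrt m\,D,\qquad
\eta=\frac{\mu L}{\mu+L}.
\]
Note that $\eta<\mu$ and $\eta\le L/2$. We also put $c=L/(1-\beta)$.

\begin{thm}\label{explicit}
Let $\alpha(0)\le\frac2{\mu+L}$ and $t\ge0$. If $p<1$, then
\begin{equation}\label{small}
\begin{split}
A(t)\le{}&\frac{cd}{\eta}\,\alpha([t/2])
+e^{-\eta\sum_{s=0}^{t-1}\alpha(s)}A(0)\\
&+c\,e^{-\eta t\alpha(t)/2}
\Big(\alpha(0)B(0)+d\sum_{s=0}^{[t/2]-1}\alpha(s)^2\Big).
\end{split}
\end{equation}
If $p=1$ and $a>1/\eta$, then
\begin{equation}\label{one}
A(t)\le\Big(\frac w{t+w}\Big)^{\eta a}A(0)+\frac{cd}{\eta-1/a}\,\alpha(t).
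\end{equation}
\end{thm}

Enlarging the right-hand sides gives the estimates of Choi and Kim. Their
remaining constants are
\[
R_0=B(0)+\frac{d\alpha(0)}{1-\beta},\qquad
Q_0=\Big(\frac{w+1}w\Big)^{2p}\,\frac{2^pLd}\eta .
\]

\begin{cor}[{\cite[Theorems 2.2 and 2.3]{CK}}]\label{ck}
Let $\alpha(0)\le\min\big\{\frac2{\mu+L},\frac{\eta(1-\beta)}{L(\eta+L)}\big\}$.
If $p<1$, then
\begin{equation}\label{cksmall}
A(t)\le\frac{\sqrt e\,Q_0a}{1-\beta}\big([t/2]+w-1\big)^{-p}
+Y_1(t)+Y_2(t)+Y_3(t),
\end{equation}
where $0^{-p}=\infty$ and the remainders
\begin{align*}
Y_1(t)&=e^{-\eta\sum_{s=0}^{t-1}\alpha(s)}\|\bx(0)-\bx_*\|,\\
Y_2(t)&=\frac{\eta Q_0}{1-\beta}\,e^{-\eta t\alpha(t)/2}
\sum_{s=1}^{[t/2]-1}\alpha(s)^2,\\
Y_3(t)&=\frac{\alpha(0)LR_0}{(1-\beta)(1-\sqrt\beta)}
\Big(e^{-\eta(t-1)\alpha(t)/2}+\sqrt\beta^{\,[(t-1)/2]}\Big)
\end{align*}
are $O(t^{-N})$ for every $N$. If $p=1$ and $a>2/\eta$, then
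\begin{equation}\label{ckone}
A(t)\le\Big(\frac w{t+w}\Big)^{\eta a}\|\bx(0)-\bx_*\|
+\frac{2\sqrt e\,Q_0}{1-\beta}\cdot\frac a{t+w+1}.
\end{equation}
\end{cor}

\begin{rem}
The corollary differs from the printed statements in two places. First,
\cite{CK} has a further nonnegative term $Y_4(t)$ in \eqref{ckone}, which we do
not need. Second, the leading factor $\eta$ of $Y_2$ is missing from the
statement of \cite[Theorem 2.2]{CK}, although it is present in the $Y_2$
defined in the proof \cite[Section 5]{CK}. For $\eta\le1$ the printed version
follows from \eqref{cksmall}. For large $\eta$ it can fail, as we show in
Appendix \ref{app}.
\end{rem}

\section{Sequential Estimates}\label{sec3}

The next lemma is all that we use about the algorithm. It is a slightly sharper
form of \cite[Lemmas 3.1 and 3.2]{CK}; compare also \cite[Lemma 1]{RML}.

\begin{lem}\label{step}
If $\alpha=\alpha(t)\le\frac2{\mu+L}$, then
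\begin{align}
A(t+1)&\le(1-\mu\alpha)A(t)+L\alpha B(t),\label{A}\\
B(t+1)&\le\beta B(t)
+\alpha\Big(L\sqrt{A(t)^2+B(t)^2}+\sqrt m\,D\Big).\label{B}
\end{align}
\end{lem}

\begin{proof}
Let $G(\bx)$ be the matrix with rows $\nabla f_i(x_i)$. The map $G$ is
$L$-Lipschitz and $\|G(\bx_*)\|\le\sqrt m\,D$. With $\bx=\bx(t)$ and
$\bbx=\bbx(t)$, the iteration is $\bx(t+1)=W\bx-\alpha G(\bx)$. Since
$JW=WJ=J$,
\begin{align*}
\bbx(t+1)-\bx_*&=\big(\bbx-\bx_*-\alpha JG(\bbx)\big)
-\alpha J\big(G(\bx)-G(\bbx)\big),\\
\bx(t+1)-\bbx(t+1)&=(W-J)(\bx-\bbx)-\alpha(I-J)G(\bx).
\end{align*}
Every row of $JG(\bbx)$ is the gradient of $f$ at the common row of $\bbx$, so
the first identity and \eqref{gd} give \eqref{A}. The second gives \eqref{B},
because $\|G(\bx)\|\le L\|\bx-\bx_*\|+\sqrt m\,D$.
\end{proof}

\section{The Rate and Uniform Boundedness}\label{sec4}

\begin{proof}[Proof of Theorem \ref{rate}]
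Put $\sigma=\mu/2$ if $p<1$ and $\sigma=1/a$ if $p=1$, so that $0<\sigma<\mu$.
For all large $t$, and for all $t$ if $p=1$,
\begin{equation}\label{slow}
\frac{\alpha(t+1)}{\alpha(t)}\ge1-\frac1{t+w}\ge1-\sigma\alpha(t).
\end{equation}
Let $\theta=(\mu-\sigma)/L\in(0,1)$. Fix $T$ such that, for $t\ge T$, we have
\eqref{slow}, $\alpha(t)\le\frac2{\mu+L}$ and
$(\sigma+2L/\theta)\alpha(t)\le\frac{1-\beta}2$. Then take $C$ so large that
$\sqrt m\,D\le\frac{1-\beta}2\theta C$ and that
\begin{equation}\label{box}
A(t)\le C\alpha(t),\qquad B(t)\le\theta C\alpha(t)
\end{equation}
holds at $t=T$. If \eqref{box} holds at some $t\ge T$, then Lemma \ref{step}
gives, with $\alpha=\alpha(t)$,
\begin{align*}
A(t+1)&\le(1-\mu\alpha+L\theta\alpha)\,C\alpha=(1-\sigma\alpha)\,C\alpha,\\
B(t+1)&\le\Big(\beta+\frac{2L\alpha}\theta+\frac{1-\beta}2\Big)\theta C\alpha
\le(1-\sigma\alpha)\,\theta C\alpha .
\end{align*}
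By \eqref{slow}, $(1-\sigma\alpha)\alpha\le\alpha(t+1)$. So \eqref{box} holds
at $t+1$, and hence for all $t\ge T$.
\end{proof}

\section{Explicit Convergence Estimates}\label{sec5}

\begin{proof}[Proof of Theorem \ref{explicit}]
Let $V(t)=A(t)+c\alpha(t)B(t)$, so that $A\le V$. The weight is chosen to
satisfy $L+c\beta=c$. Write $\alpha=\alpha(t)$. Since $\alpha(t+1)\le\alpha$
and $\eta<\mu$, Lemma \ref{step} gives
\begin{align*}
V(t+1)&\le(1-\eta\alpha)A(t)+(L+c\beta)\alpha B(t)
+c\alpha^2\big(\sqrt2LR+\sqrt m\,D\big)\\
&=(1-\eta\alpha)V(t)+c\alpha^2\big(\eta B(t)+\sqrt2LR+\sqrt m\,D\big).
\end{align*}
As $\eta B(t)\le LR/2$ and $\frac12+\sqrt2<2$, we arrive at
\begin{equation}\label{key}
V(t+1)\le\big(1-\eta\alpha(t)\big)V(t)+cd\,\alpha(t)^2 .
\end{equation}
Now fix $t$ and put $P_s=\prod_{j=s}^{t-1}(1-\eta\alpha(j))$. Then
$0\le P_0\le\dots\le P_t=1$ and $P_s\le e^{-\eta\sum_{j=s}^{t-1}\alpha(j)}$.

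\medskip\noindent
\emph{Case $p<1$.} Iterating \eqref{key}, we get
\[
V(t)\le P_0A(0)+cP_0\alpha(0)B(0)+cd\sum_{s=0}^{t-1}\alpha(s)^2P_{s+1}.
\]
Let $k=[t/2]$. Since $\eta\alpha(s)P_{s+1}=P_{s+1}-P_s$, the terms of the sum
with $s\ge k$ add up to at most $\alpha(k)/\eta$. In the terms with $s<k$, and
in the term containing $B(0)$, the product is at most
$P_k\le e^{-\eta t\alpha(t)/2}$. This is \eqref{small}.

\medskip\noindent
\emph{Case $p=1$.} Let $K=cd/(\eta-1/a)$. By \eqref{slow},
$\alpha(s+1)\ge\alpha(s)-\alpha(s)^2/a$. Together with \eqref{key} and
$cd+K/a=\eta K$, this yields
\[
V(s+1)-K\alpha(s+1)\le\big(1-\eta\alpha(s)\big)\big(V(s)-K\alpha(s)\big).
\]
Also $V(0)-K\alpha(0)\le A(0)$, because $cB(0)\le cR\le cd/\eta\le K$. Hence
$V(t)\le P_0A(0)+K\alpha(t)$. Finally, $\frac1{j+w}\ge\log\frac{j+w+1}{j+w}$
gives $P_0\le(\frac w{t+w})^{\eta a}$, which proves \eqref{one}.
\end{proof}

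\begin{proof}[Proof of Corollary \ref{ck}]
We compare term by term, using $A(0)\le\|\bx(0)-\bx_*\|$ and
$cd\le\eta Q_0/(1-\beta)$. The first two terms of \eqref{small} are at most the
first two terms of \eqref{cksmall}. The summands with $s\ge1$ contribute at
most $Y_2(t)$. What remains is at most
$c\alpha(0)(B(0)+d\alpha(0))e^{-\eta t\alpha(t)/2}\le Y_3(t)$. The $Y_j$ decay
faster than every power of $t$, since $\beta<1$ and
$\sum_{s<t}\alpha(s)\ge t\alpha(t)\sim at^{1-p}$.

If $p=1$ and $a>2/\eta$, the last term of \eqref{one} is at most
\[
\frac{2cd}\eta\cdot\frac{w+1}w\cdot\frac a{t+w+1}
\le\frac{Q_0}{1-\beta}\cdot\frac a{t+w+1}.\qedhere
\]
\end{proof}

\begin{rem}
The two intermediate results of \cite{CK} that we bypassed can still be read
off from Lemma \ref{step}, by the arguments given there. Let $\alpha$ be
non-increasing with $\alpha(0)\le\frac2{\mu+L}$, and let $0<\nu\le\mu$. The
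bounds $A\le R$, $B\le\nu R/L$ are preserved by \eqref{A} and \eqref{B}
whenever
\[
\alpha(0)\big((L+\nu)R+\sqrt m\,D\big)\le(1-\beta)\nu R/L .
\]
For $\nu=\eta$ this gives the computable $R$ of \cite[Theorem 4.1]{CK}. For
$\nu=\mu$ it gives one that stays finite at the endpoint
$\alpha(0)=\frac{\eta(1-\beta)}{L(\eta+L)}$. Next, \eqref{B} implies
$B(t+1)\le\beta B(t)+d\alpha(t)$. Iterating, and summing over $s<[t/2]$ and
$s\ge[t/2]$ separately, gives \cite[Theorem 2.1]{CK}:
\[
B(t)\le\beta^tB(0)
+\frac d{1-\beta}\big(\beta^{t/2}\alpha(0)+\alpha([t/2])\big).
\]
\end{rem}

\section{Conclusion}

The two errors of DGD are easier to estimate together than one after the other.
A rectangle that shrinks with the stepsize gives the rate $O(t^{-p})$, and a
weighted sum gives the explicit constants. The resulting estimates imply those
of Choi and Kim. They require only $\alpha(0)\le2/(\mu+L)$ and, when $p=1$,
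$a>1/\eta$.

\appendix
\section{The factor $\eta$ in $Y_2$}\label{app}

Replace $f_i$ by $\lambda f_i$ and $a$ by $a/\lambda$. The iterates, the
stepsize condition and every term of \eqref{cksmall} are unchanged, while
$\eta$ becomes $\lambda\eta$. If \eqref{cksmall} always held with $Y_2/\eta$ in
place of $Y_2$, then letting $\lambda\to\infty$ would show that it holds with
$Y_2$ deleted. The following example rules this out.

Take $m=2$, $n=1$, $W=J$, $f_1(x)=x^2+x$, $f_2(x)=-x$ and $\bx(0)=0$. Then
$x_*=0$, $\beta=0$, $\mu=D=1$ and $L=2$. For a large integer $N$ let $p=3/4$,
$w=N$ and $a=N^{-3/4}$, so that $\alpha(0)=N^{-3/2}$ is admissible. The
variables $u=(x_1+x_2)/2$ and $v=(x_2-x_1)/2$ satisfy
\[
u(s+1)=(1-\alpha(s))u(s)+\alpha(s)v(s),\qquad
v(s+1)=\alpha(s)\big(1+u(s)-v(s)\big).
\]
By induction $0\le u,v\le\frac12$. Hence we may take $R=1$, and
$v(s)\ge\alpha(s)/2$ for $s\ge1$. At $t=N^3$ we have
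$\sum_{s<t}\alpha(s)\le4at^{1/4}=4$, so $\prod_{s<t}(1-\alpha(s))\ge e^{-8}$
and
\[
A(t)\ge u(t)\ge\frac{e^{-8}}2\sum_{s=1}^N\alpha(s)^2
\ge2^{-5/2}e^{-8}N^{-2}.
\]
On the other hand $Y_1(t)=0$, while $Y_3(t)$ and the first term of
\eqref{cksmall} are $O(N^{-3})$. So \eqref{cksmall} without $Y_2$ fails for
large $N$.

\end{document}
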